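# Near-Optimal Rates for Single-Trajectory Chi-Square Robust Q-Learning With Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust policy is learned from nominal data but judged under the worst nearby dynamics. For $\chi^2$ uncertainty sets, linear function approximation, and one Markovian trajectory, Mandal, Murthy, and Srikant proved that $\widetilde O(\epsilon^{-6})$ transitions suffice to estimate the optimal robust Q-function. Under the same assumptions, we give a model-free algorithm that needs $\widetilde O(\min\{d_\chi\epsilon^{-2},\epsilon^{-4}\})$ transitions, where $d_\chi$ is the number of scale features. The bound holds with high probability, and its approximation terms are no larger than theirs. A lower bound shows that the statistical term is optimal up to logarithms, jointly in the trajectory length, $d_\chi$, the discount factor, and the radius $\delta\ge1$.

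## I. Introduction

The dynamics that a controller meets in operation often differ from those that produced its training data. Robust Markov decision processes (MDPs) model this difference by letting an adversary choose each transition law from a ball around the nominal one [2], [3].

We consider the learning problem posed by Mandal, Murthy, and Srikant [1]. The balls are defined by the $\chi^2$ divergence, the Q-function is linear in given features, and the only data are one trajectory of a fixed behavior policy. Their method writes the robust Bellman target as a maximum over a dual function $\eta$ and a scale function $u$. The sampled objective contains $x^2/u$, where $x=(\eta-V(S'))_+$. The scale is kept above a floor $\ell$, which must be of order $\epsilon$ to reach accuracy $\epsilon$.

A small floor causes three losses in [1]. The scale gradient can be of order $\ell^{-2}$, so stochastic ascent is allotted $\ell^{-4}\epsilon^{-2}$ samples. The Bellman samples can be of order $\ell^{-1}$, so the regression is allotted $\ell^{-2}\epsilon^{-2}$ samples. Finally, the squared approximation error of the scale class is divided by $\ell$.

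We make two changes to the way the scale is learned. First, we update it in the geometry of the log-determinant barrier. The effective size of the gradient is then proportional to $x/u$ instead of $x^2/u^2$. Second, we give the scale a learned intercept. Comparing the learner with a large constant scale then shows that the average of $(x/u)^2$ is at most $5$ on every sample path. This one inequality controls the dual gradients, the scale gradients, and the regression noise.

### A. Contributions

**1) A faster finite-time guarantee.** Theorem 2 uses the assumptions and approximation errors of [1, Thm. 5]. It lowers the sufficient trajectory length from $\widetilde O(\epsilon^{-6})$ to $\widetilde O(\epsilon^{-2})$ for fixed function classes, and to $\widetilde O(\epsilon^{-4})$ uniformly in the dimensions of the auxiliary classes. No approximation error is divided by the floor. The algorithm can run in one pass without storing transitions.

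**2) A matching lower bound.** Theorem 4 determines, up to logarithms, the best statistical term in any bound of this form. For $n$ transitions, $\delta\ge1$, constant conditioning and mixing parameters, and parameter radii of order $(1-\gamma)^{-1}$, it is
$$
\frac{\sqrt\delta}{(1-\gamma)^2}\min\Big\{\sqrt{d_\chi/n},\;n^{-1/4}\Big\}.
$$
Our algorithm attains this rate when it replays its data.

### B. Related Work

**Tabular robust RL:** With a generative model, $\epsilon^{-2}$ rates for $\chi^2$ balls are known for model-based [5] and model-free [6] methods. For trajectory data, Liang et al. [7] prove asymptotic convergence, and Yang et al. [8] obtain $\widetilde O(\epsilon^{-3})$ for a penalized formulation. Jiao and Li [9] obtain $\widetilde O(\epsilon^{-2})$ for total-variation balls.

**Function approximation:** Panaganti et al. [10] learn a dual function within fitted Q-iteration for total-variation balls. Recent $\chi^2$ results concern other regimes. Ghosh et al. [11] give $\epsilon^{-2}$ bounds for finite-horizon problems with interactive exploration, while [12], [13] fit a transition model to independent offline data. To our knowledge, [1] is the best previous guarantee in the present setting. Table I lists the closest results.

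**Techniques taken from earlier work:** The variational objective, the function classes, and the use of a one-sided target error come from [1]. Frozen and clipped targets come from [14], [15]. Rank-one log-determinant updates appear in [16], and the local-norm analysis of barrier methods appears in [17]–[19]. The lower bound uses moment-matching priors [21]–[23]. Our additions are the pathwise bound on $x/u$, the resulting analysis of robust Bellman updates, and the hard MDP family.

**Table I. Model-free guarantees from a single trajectory.**

| Work | Uncertainty | Representation | Dependence on accuracy |
|---|---|---|---|
| [7] | Cressie–Read | Tabular | Asymptotic |
| [8] | Penalized $\chi^2$ | Tabular | $\epsilon^{-3}$ |
| [9] | Total variation | Tabular | $\epsilon^{-2}$ |
| [1] | $\chi^2$ | Linear | $\epsilon^{-6}$ |
| **This paper** | $\chi^2$ | Linear | $\min\{d_\chi\epsilon^{-2},\epsilon^{-4}\}$ |

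## II. Problem Formulation

Let $(\mathcal S,\mathcal A,P_0,r,\gamma)$ be a finite discounted MDP with deterministic rewards in $[-1,1]$. Write $i=(s,a)$. The learner observes the pairs $I_k=(S_k,A_k)$ and their rewards along one trajectory of a fixed policy $\pi_b$.

For a radius $\delta>0$, define
$$
\sigma_i(V)=\min\Big\{q^\top V:\ q\in\Delta_{\mathcal S},\ q\ll P_0(\cdot|i),\ \sum_{s'}\frac{(q(s')-P_0(s'|i))^2}{P_0(s'|i)}\le\delta\Big\}.
$$
Put $V_Q(s)=\max_aQ(s,a)$ and $(\mathcal TQ)(i)=r(i)+\gamma\sigma_i(V_Q)$. The operator $\mathcal T$ contracts the supremum norm by $\gamma$, and its fixed point $Q^*$ is the optimal robust Q-function [2], [3].

Let $B_Q=(1-\gamma)^{-1}$, and let $\operatorname{Clip}$ truncate each coordinate to $[-B_Q,B_Q]$. If $\|Q\|_\infty\le B_Q$, then $\|\mathcal TQ\|_\infty\le B_Q$. In particular, $\|Q^*\|_\infty\le B_Q$.

With $c_\delta=\sqrt{1+\delta}$, duality [4] gives
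$$
\sigma_i(V)=\sup_{\eta\in\mathbb R}\Big\{\eta-c_\delta\sqrt{Z_V(i;\eta)}\Big\},\qquad Z_V(i;\eta)=\mathbb E\big[(\eta-V(S'))_+^2\mid i\big].\tag{1}
$$

## III. The Variational Objective and Function Approximation

Following [1], define for $u>0$
$$
\varphi_V(\eta,u;s')=\eta-\frac{c_\delta}2\Big(\frac{(\eta-V(s'))_+^2}{u}+u\Big).
$$
With $Z=Z_V(i;\eta)$, completing the square gives
$$
\sigma_i(V)-\mathbb E[\varphi_V(\eta,u;S')\mid i]=\big[\sigma_i(V)-\eta+c_\delta\sqrt Z\big]+c_\delta\frac{(u-\sqrt Z)^2}{2u}\ \ge0.\tag{2}
$$
Thus every choice of $(\eta,u)$ underestimates the robust target in expectation.

### A. Behavior Chain and Approximation Classes

Both assumptions are those of [1].

**Assumption 1 (Mixing).** The chain $(I_k)$ is irreducible and aperiodic, with kernel $P_b$ and stationary law $d$. For some $C_{\rm mix}<\infty$ and $\rho_{\rm mix}\in(0,1)$, we have $\sup_i\|P_b^m(i,\cdot)-d\|_{\rm TV}\le C_{\rm mix}\rho_{\rm mix}^m$ for all $m\ge0$.

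Let $D=\operatorname{diag}(d)$ and $\|f\|_D^2=\sum_id_if(i)^2$. For a function $h(i,s')$ of a transition, $\bar h$ and $\|h\|_{L^2}$ denote its mean and root mean square under the law $d_iP_0(s'|i)$.

The Q-function, dual function, and scale function have features $\phi(i)\in\mathbb R^{d_\theta}$, $\psi(i)\in\mathbb R^{d_\nu}$, and $\chi(i)\in\mathbb R^{d_\chi}$. Let $\Phi$ have rows $\phi(i)^\top$, and put $\Sigma=\Phi^\top D\Phi$.

**Assumption 2 (Features).** All feature vectors have Euclidean norm at most one, and $\Sigma\succeq\mu_\phi I$ for some $\mu_\phi\in(0,1)$.

Taking traces shows that $d_\theta\le1/\mu_\phi$. The dual and scale classes consist of the functions $\psi(i)^\top\nu$ and $g_\Theta(i)=\chi(i)^\top\Theta\chi(i)$, with parameters in
$$
\mathcal M_\nu=\{\nu:\|\nu\|_2\le R_\nu\},\qquad \mathcal M_\Theta=\{\Theta\succeq0:\|\Theta\|_F\le R_\Theta\}.
$$

### B. Approximation Errors

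Let $\mathcal Q=\{\operatorname{Clip}(\Phi\theta):\theta\in\mathbb R^{d_\theta}\}$ and $\Pi_\phi=\Phi\Sigma^{-1}\Phi^\top D$. Set
$$
s^{V,\nu}(i)=\sqrt{Z_V(i;\psi(i)^\top\nu)},\qquad \mathcal A_\eta(V,\nu)=\sum_id_i\big[\sigma_i(V)-\psi(i)^\top\nu+c_\delta s^{V,\nu}(i)\big].
$$
Let $\mathcal N_Q^*$ be the set of minimizers of $\mathcal A_\eta(V_Q,\cdot)$ over $\mathcal M_\nu$. The three errors introduced in [1] are
$$
\begin{aligned}
\mathcal E_Q&=\sup_{Q\in\mathcal Q}\|\operatorname{Clip}(\Pi_\phi\mathcal TQ)-\mathcal TQ\|_\infty,\\
\mathcal E_\eta&=\sup_{Q\in\mathcal Q}\ \min_{\nu\in\mathcal M_\nu}\mathcal A_\eta(V_Q,\nu),\\
\mathcal E_{\rm sc}&=\sup_{Q\in\mathcal Q}\ \min_{\nu\in\mathcal N_Q^*,\,\Theta\in\mathcal M_\Theta}\|g_\Theta-s^{V_Q,\nu}\|_D .
\end{aligned}
$$
Throughout, $\lambda\in(0,1/10]$ is a design parameter, and
$$
H=\max\{R_\nu+B_Q,\,R_\Theta\},\qquad \ell=\lambda H,\qquad \mathcal E_{\rm aux}=\mathcal E_\eta+\tfrac98c_\delta\mathcal E_{\rm sc}.
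$$

We will compare the algorithm with functions of the form
$$
\eta^\circ(i)=\psi(i)^\top\nu,\qquad u^\circ(i)=g_\Theta(i)+b+\ell+\ell\|\chi(i)\|_2^2,\tag{3}
$$
where $\nu\in\mathcal M_\nu$, $\Theta\in\mathcal M_\Theta$, and $b\in[\ell,2H]$. The intercept $b$ is chosen in the analysis, so it may depend on the unknown $\mathcal E_{\rm sc}$.

**Proposition 1 (Comparator).** For each $Q\in\mathcal Q$, there is a pair (3) such that $h^\circ(i,s')=\sigma_i(V_Q)-\varphi_{V_Q}(\eta^\circ(i),u^\circ(i);s')$ satisfies
$$
\bar h^\circ\le\mathcal E_{\rm aux}+2c_\delta\ell,\qquad \|h^\circ\|_{L^2}\le4c_\delta H,\qquad \|h^\circ\|_\infty\le4c_\delta H/\lambda .
$$

*Proof.* Take $(\nu,\Theta)$ attaining the minimum in the definition of $\mathcal E_{\rm sc}$ for this $Q$. Write $s=s^{V_Q,\nu}$ and $e=g_\Theta-s$. All functions $s^{V_Q,\nu}$ are bounded by $H$, and $\Theta=0$ is feasible, so $\mathcal E_{\rm sc}\le H$. We may therefore choose $b=\mathcal E_{\rm sc}+\ell$. Then $b_i:=u^\circ(i)-g_\Theta(i)$ lies in $[\mathcal E_{\rm sc}+2\ell,\mathcal E_{\rm sc}+3\ell]$, and
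$$
\frac{(u^\circ(i)-s_i)^2}{2u^\circ(i)}=\frac{(b_i+e_i)^2}{2u^\circ(i)}\le\frac{5b_i}8+\frac{e_i^2}{2b_i}.
$$
For $e_i\ge0$, this follows from $b_i+e_i\le u^\circ(i)$ and $e_i/2\le b_i/8+e_i^2/(2b_i)$. For $e_i<0$, it follows from $(b_i+e_i)^2\le b_i^2+e_i^2$ and $u^\circ(i)\ge b_i$. The $d$-average of the right side is at most $\frac98\mathcal E_{\rm sc}+2\ell$. Now (2) gives the first claim.

Put $x=(\eta^\circ(i)-V_Q(s'))_+\le H$. Since $u^\circ\le3H$,
$$
|h^\circ|\le H+\tfrac32c_\delta H+\tfrac12c_\delta\,x^2/u^\circ .
$$
The third claim follows from $x^2/u^\circ\le H/\lambda$. Finally, $s_i/u^\circ(i)\le1+|e_i|/b_i$, so $\|x^2/u^\circ\|_{L^2}\le H\|s/u^\circ\|_D\le2H$. This gives the second claim. ∎

## IV. Single-Stage Target-Network Algorithm

Each block freezes the target and processes $N$ transitions. A transition first produces a Bellman sample from the current dual and scale functions, and then updates them. The scale uses the augmented feature $z(i)=(1,\chi(i)^\top)^\top$.

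In *streaming mode*, each block reads the next $N$ transitions, so the trajectory has length $TN$. In *replay mode*, every block reads the same $N$ consecutive transitions.

**Algorithm 1 (Log-barrier $\chi^2$-robust Q-learning).** The inputs are $\lambda$, $N$, and $T$. Set $\widehat Q_0=0$. For $t=0,\dots,T-1$:

1. Set $V=V_{\widehat Q_t}$, $\nu_0=0$, and $W_0=H\operatorname{diag}\big(1,(\lambda+d_\chi^{-1/2})I_{d_\chi}\big)$.
2. For $k=0,\dots,N-1$, read the block's transition $(I_k,S_{k+1})$. Let $\phi_k,\psi_k,z_k$ be the features of $I_k$, and compute
$$
\begin{aligned}
&\eta_k=\psi_k^\top\nu_k,&&u_k=\ell+\min\{z_k^\top W_kz_k,\,H\},\\
&x_k=(\eta_k-V(S_{k+1}))_+,&&v_k=x_k/u_k,\\
&f_k=\varphi_V(\eta_k,u_k;S_{k+1}),\qquad&&Y_k=r(I_k)+\gamma f_k.
\end{aligned}
$$
   Then update
$$
\nu_{k+1}=\operatorname{Proj}_{\mathcal M_\nu}\Big(\nu_k+\frac{\ell}{c_\delta}(1-c_\delta v_k)\psi_k\Big),\qquad W_{k+1}^{-1}=W_k^{-1}+\frac\lambda H(1-v_k^2)z_kz_k^\top.\tag{4}
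$$
3. Compute $\theta^{\rm LS}=(\sum_k\phi_k\phi_k^\top)^\dagger\sum_k\phi_kY_k$.
4. Round each coordinate of $\theta^{\rm LS}$ to the nearest multiple of $\lambda B_Q/\sqrt{d_\theta}$. Call the result $\widehat\theta_{t+1}$, and set $\widehat Q_{t+1}=\operatorname{Clip}(\Phi\widehat\theta_{t+1})$.

The output is $\widehat Q_T$. Lemma 5 shows that $W_k$ stays positive definite without projection. Rounding is needed only for the analysis of replay mode.

## V. Main Results

Define the effective dimension
$$
d_{\rm eff}(\lambda)=d_\chi\log\Big(1+\frac1{d_\chi\lambda^2}\Big).
$$
It increases with $d_\chi$ and satisfies
$$
\log(1+\lambda^{-2})\le d_{\rm eff}(\lambda)\le\min\{d_\chi\log(1+\lambda^{-2}),\ \lambda^{-2}\}.\tag{5}
$$
Let $\tau$ be the least positive integer with $C_{\rm mix}\rho_{\rm mix}^{\tau-1}\le\lambda^2$, and let $\Gamma_T=(1-\gamma^T)/(1-\gamma)$.

**Theorem 2 (Finite-time error bound).** Let Assumptions 1 and 2 hold. Fix $\gamma\in(0,1)$, $\delta>0$, $\lambda\in(0,1/10]$, $\zeta\in(0,1)$, and $T\ge1$. Put
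$$
L=\begin{cases}4d_\theta+\log(T/\zeta)&\text{in streaming mode},\\[2pt] d_\theta\big(7+\log\frac1{\lambda\sqrt{\mu_\phi}}\big)+\log(1/\zeta)&\text{in replay mode},\end{cases}
$$
and suppose that
$$
N\lambda^2\ge\max\{d_{\rm eff}(\lambda),\ \tau L\}.\tag{6}
$$
Then, from any initial state and with probability at least $1-\zeta$,
$$
\|\widehat Q_T-Q^*\|_\infty\le\gamma^T\|\widehat Q_0-Q^*\|_\infty+\Gamma_T\Big\{\underbrace{\frac{100c_\delta H\lambda}{\mu_\phi}}_{\text{statistical error}}+\underbrace{\frac\gamma{\mu_\phi}\Big(\mathcal E_\eta+\frac98c_\delta\mathcal E_{\rm sc}\Big)+\mathcal E_Q}_{\text{approximation error }\mathcal E}\Big\}.\tag{7}
$$

**Remark 1 (Approximation terms).** Where (7) has $\frac98c_\delta\mathcal E_{\rm sc}$, the bound of [1, Thm. 5] has $\frac{c_\delta}2(\mathcal E_{\rm sc}+\mathcal E_{\rm sc}^2/\ell+\ell)$. The latter is at least $\frac32c_\delta\mathcal E_{\rm sc}$ for every floor. It diverges as $\ell\downarrow0$ unless $\mathcal E_{\rm sc}=0$. The coefficients of $\mathcal E_Q$ and $\mathcal E_\eta$ are the same in both bounds.

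For the sample complexity, let
$$
\Lambda=\frac{c_\delta H}{\mu_\phi(1-\gamma)\epsilon},\qquad t_{\rm mix}=1+\frac{1+\log(C_{\rm mix}\vee1)}{\log(1/\rho_{\rm mix})}.
$$

**Corollary 3 (Sample complexity).** For $\epsilon\in(0,1)$, take $\lambda=1/(400\Lambda)$, $T=\lceil B_Q\log(4B_Q/\epsilon)\rceil$, $\zeta=\epsilon/(8B_Q)$, and the least $N$ satisfying (6). Then
$$
\mathbb E\|\widehat Q_T-Q^*\|_\infty\le\frac{\mathcal E}{1-\gamma}+\frac{3\epsilon}4 .
$$
The trajectory length in replay mode is
$$
\widetilde O\Big(\Lambda^2\big[\min\{d_\chi,\Lambda^2\}+t_{\rm mix}d_\theta\big]\Big).\tag{8}
$$
In streaming mode it is larger by a factor $\widetilde O((1-\gamma)^{-1})$.

*Proof.* The initial and statistical terms in (7) contribute at most $\epsilon/4$ each. The error never exceeds $2B_Q$, so the failure event contributes at most $\epsilon/4$. The length follows from (5), (6), and $\tau=O(t_{\rm mix}\log(1/\lambda))$. ∎

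**Remark 2 (Comparison of budgets).** By Remark 1, the hypothesis of [1, Cor. 6] implies $\mathcal E\le(1-\gamma)\epsilon/4$. Corollary 3 therefore reaches every accuracy $\epsilon$ covered by that result. For $\gamma\ge1/2$ and radii of order $B_Q$, the budget there is $\widetilde O(t_{\rm mix}^2\Lambda^6/(1-\gamma))$. In this regime the power of $(1-\gamma)^{-1}$ falls from $13$ to $5$ in streaming mode and to $4$ in replay mode, for fixed $d_\chi$.

### A. Optimality of the Statistical Term

Fix $\gamma$, $\delta$, and $d_\chi$. Let $\mathfrak M$ be the set of instances that satisfy Assumptions 1 and 2 with
$$
C_{\rm mix}=2,\quad\rho_{\rm mix}=\tfrac12,\quad\mu_\phi=\tfrac14,\quad d_\theta=2,\quad R_\nu=R_\Theta=4B_Q,\quad\mathcal E_\eta=\mathcal E_{\rm sc}=0 .
$$
On this set, both (7) and the bound of [1] have the form $\mathcal E_Q/(1-\gamma)$ plus a term that can be made to vanish with more data. The best possible such term is
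$$
\mathfrak R_n=\inf_{\widehat Q}\ \sup_{\mathfrak M}\Big\{\mathbb E\|\widehat Q-Q^*\|_\infty-\frac{\mathcal E_Q}{1-\gamma}\Big\}.
$$
The infimum is over all estimators that see $n$ transitions. They may be model-based, may know the rewards and features, and may return any function. Put $\varrho_n=\min\{\sqrt{d_\chi/n},\,n^{-1/4}\}$.

**Theorem 4 (Minimax rate).** There are universal constants $c_0,C_0,n_0>0$ with the following property. Let $\gamma\in[1/2,1)$, $\delta\ge1$, $d_\chi\ge3$, and $n\ge n_0$, and suppose that $\sqrt\delta B_Q\varrho_n\le c_0\log^{-3/2}n$. Then
$$
\frac{c_0}{\log^{3/2}n}\cdot\frac{\sqrt\delta\,\varrho_n}{(1-\gamma)^2}\ \le\ \mathfrak R_n\ \le\ C_0\log n\cdot\frac{\sqrt\delta\,\varrho_n}{(1-\gamma)^2}.\tag{9}
$$
Moreover, every estimator has expected error at least $\frac18(1-\gamma)^{-2}\sqrt{\delta/n}$ on some instance of $\mathfrak M$ with $\mathcal E_Q=0$.

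## VI. Finite-Time Analysis

Until Section VI-D, we study one block with a fixed target $Q\in\mathcal Q$ and $V=V_Q$. Sums over $k$ run from $0$ to $N-1$. Note that $0\le x_k\le H$.

We first bound the objective gap on every sample path. Two concentration lemmas then convert this bound into an error bound for the regression. Contraction of $\mathcal T$ completes the proof.

### A. Pathwise objective gap

For positive definite matrices of order $d_\chi+1$, define
$$
\mathcal D(U,W)=\operatorname{tr}(W^{-1}U)-\log\det(W^{-1}U)-(d_\chi+1).
$$
This is the sum of $\kappa(t)=t-1-\log t\ge0$ over the eigenvalues $t$ of $W^{-1}U$. We will twice use the elementary inequality
$$
\log(1+y)\ge y-y^2,\qquad y\ge-\tfrac12.\tag{10}
$$

**Lemma 5 (Scale regret).** On every sample path, all $W_k$ are positive definite, and every $U\succ0$ satisfies
$$
\sum_k(v_k^2-1)(\ell+z_k^\top Uz_k-u_k)\le\frac H\lambda\mathcal D(U,W_0)+\ell\sum_k(1+v_k^2).\tag{11}
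$$

*Proof.* Suppose that $W_k\succ0$. Put $g=z_k^\top W_kz_k$ and $\tilde g=\min\{g,H\}$, so that $u_k=\ell+\tilde g$. Let
$$
y=\frac\lambda H(1-v_k^2)g,\qquad\tilde y=\frac\lambda H(1-v_k^2)\tilde g .
$$
If $g>H$, then $v_k\le1$. Hence $y\ge\tilde y$ in all cases. Since $x_k\le H$,
$$
\tilde y\ge-\frac\lambda Hv_k^2\tilde g\ge-\frac{\ell\tilde g}{(\ell+\tilde g)^2}\ge-\frac14 .
$$
By (4), $W_k^{1/2}W_{k+1}^{-1}W_k^{1/2}$ has one eigenvalue $1+y>0$, and its other eigenvalues equal one. Thus $W_{k+1}\succ0$, and
$$
\mathcal D(U,W_{k+1})-\mathcal D(U,W_k)=\frac\lambda H(1-v_k^2)z_k^\top Uz_k-\log(1+y).
$$
By (10), $\log(1+y)\ge\log(1+\tilde y)\ge\tilde y-\tilde y^2$. Since $v_k\tilde g\le x_k\le H$,
$$
\tilde y^2\le\frac{\lambda^2}{H^2}\big(\tilde g^2+v_k^2(v_k\tilde g)^2\big)\le\lambda^2(1+v_k^2).
$$
Combining these facts gives
$$
\frac\lambda H(v_k^2-1)(z_k^\top Uz_k-\tilde g)\le\mathcal D(U,W_k)-\mathcal D(U,W_{k+1})+\lambda^2(1+v_k^2).
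$$
Sum over $k$, use $\mathcal D(U,W_N)\ge0$, and multiply by $H/\lambda$. ∎

A single $v_k^2$ can be of order $\lambda^{-2}$. The next lemma shows that such values cannot occur often, whatever the approximation errors are.

**Lemma 6 (Pathwise second moment).** If $N\lambda^2\ge1$, then $\sum_kv_k^2\le5N$ on every sample path.

*Proof.* Obtain $U$ from $W_0$ by doubling its first diagonal entry. Then $\mathcal D(U,W_0)=\kappa(2)\le1/3$ and $z_k^\top Uz_k\in[2H,4H]$. Hence $\ell+z_k^\top Uz_k-u_k\in[H,4H]$. Dividing (11) by $H$ gives
$$
\sum_kv_k^2-4N\le\frac1{3\lambda}+\lambda N+\lambda\sum_kv_k^2 .
$$
Since $1/\lambda\le\lambda N$ and $\lambda\le1/10$, we obtain $0.9\sum_kv_k^2\le4.2N$. ∎

**Lemma 7 (Initial divergence).** If $\Theta\in\mathcal M_\Theta$, $b\in[\ell,2H]$, and $U=\operatorname{diag}(b,\Theta+\ell I)$, then $\mathcal D(U,W_0)\le2d_{\rm eff}(\lambda)$.

*Proof.* Let $\vartheta_j\ge0$ be the eigenvalues of $\Theta/H$, so that $\sum_j\vartheta_j^2\le1$. Then
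$$
\mathcal D(U,W_0)=\kappa(b/H)+\sum_{j=1}^{d_\chi}\kappa(t_j),\qquad t_j=\frac{\lambda+\vartheta_j}{\lambda+d_\chi^{-1/2}}.
$$
By convexity and (5), $\kappa(b/H)\le\max\{\kappa(\lambda),\kappa(2)\}\le\log(1/\lambda)\le d_{\rm eff}(\lambda)/2$.

Suppose first that $d_\chi\lambda^2\le1$. Cauchy–Schwarz gives $\sum_j\vartheta_j\le\sqrt{d_\chi}$, so $\sum_j(t_j-1)\le0$. Therefore
$$
\sum_j\kappa(t_j)\le d_\chi\log\Big(1+\frac1{\lambda\sqrt{d_\chi}}\Big)\le d_{\rm eff}(\lambda).
$$
Suppose instead that $d_\chi\lambda^2>1$. Taylor's theorem for $-\log$ gives $\kappa(p/q)\le(p-q)^2/(2\lambda^2)$ when $p,q\ge\lambda$. Therefore
$$
\sum_j\kappa(t_j)\le\frac{\sum_j(\vartheta_j-d_\chi^{-1/2})^2}{2\lambda^2}\le\frac1{\lambda^2}\le\frac{d_{\rm eff}(\lambda)}{\log2}.
$$
The last step uses $\log(1+t)\ge t\log2$ on $[0,1]$. Since $\frac12+\frac1{\log2}<2$, the claim follows. ∎

**Proposition 8 (Objective gap).** If $N\lambda^2\ge d_{\rm eff}(\lambda)$, then on every sample path and for every pair (3),
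$$
\frac1N\sum_k\big[\varphi_V(\eta^\circ(I_k),u^\circ(I_k);S_{k+1})-f_k\big]\le8c_\delta\ell .
$$

*Proof.* For $v\ge0$ and $u>0$, we have $a_+^2/u\ge2va-v^2u$, with equality at $v=a_+/u$. Taking $v=v_k$ shows that the $k$th summand is at most
$$
(1-c_\delta v_k)\psi_k^\top(\nu-\nu_k)+\frac{c_\delta}2(v_k^2-1)(u^\circ(I_k)-u_k).\tag{12}
$$
By (5), $N\lambda^2\ge1$, so Lemma 6 applies.

For the first term, expand $\|\nu_{k+1}-\nu\|_2^2$, use nonexpansiveness of the projection, and telescope, as in [20]. Since $(1-c_\delta v_k)^2\le c_\delta^2(1+v_k^2)$, the sum is at most
$$
\frac{c_\delta R_\nu^2}{2\ell}+\frac{c_\delta\ell}2\sum_k(1+v_k^2)\le\frac12c_\delta\ell N+3c_\delta\ell N .
$$

For the second term, $u^\circ(I_k)=\ell+z_k^\top Uz_k$ with $U$ as in Lemma 7. By Lemmas 5–7, its sum is at most $\frac{c_\delta}2(2\ell N+6\ell N)$. The total is at most $7.5\,c_\delta\ell N$. ∎

### B. Concentration along the trajectory

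Let $\mathcal F_k=\sigma(I_0,\dots,I_k)$ and $\Xi_k=(I_k,S_{k+1})$. The law of $I_0$ is arbitrary. In this subsection and the next, $L\ge2$ is any number for which (6) holds.

**Lemma 9 (Fixed functions).** Suppose that $\|h\|_{L^2}\le\varsigma$ and $\|h\|_\infty\le\varsigma/\lambda$. With probability at least $1-e^{-L}$,
$$
\frac1N\sum_kh(\Xi_k)\le\bar h+6\varsigma\lambda .
$$

*Proof.* Rescale so that $\varsigma=1$. For $k\ge\tau$, the law of $\Xi_k$ given $\mathcal F_{k-\tau+1}$ is within $\lambda^2$ of its stationary law in total variation. Since $|\lambda h|\le1$ and $e^y\le1+y+y^2$ on $[-1,1]$,
$$
\mathbb E\big[e^{\lambda h(\Xi_k)}\mid\mathcal F_{k-\tau+1}\big]\le1+\lambda\bar h+\lambda^2+e\lambda^2\le e^{\lambda\bar h+4\lambda^2}.
$$
Let $X_j$ be the sum of $\lambda(h(\Xi_k)-\bar h)-4\lambda^2$ over $k\equiv j\pmod\tau$. Its first term is at most $2$, and $\Xi_{k-\tau}$ is $\mathcal F_{k-\tau+1}$-measurable. Successive conditioning therefore gives $\mathbb Ee^{X_j}\le e^2$.

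By convexity, $\mathbb E\exp(\tau^{-1}\sum_jX_j)\le e^2$. Markov's inequality shows that, with probability at least $1-e^{-L}$,
$$
\sum_jX_j\le\tau(L+2)\le2\lambda^2N .
$$
Rearranging proves the claim. ∎

The variables $\eta_k$ and $u_k$ are $\mathcal F_k$-measurable. Put $\bar f_k=\mathbb E[f_k\mid\mathcal F_k]$. By (2),
$$
\Delta_k:=\sigma_{I_k}(V)-\bar f_k\ge0.\tag{13}
$$

**Lemma 10 (Adaptive targets).** Fix $\omega:\mathcal S\times\mathcal A\to[-1,1]$. With probability at least $1-e^{-L}$,
$$
\frac1N\sum_k\omega(I_k)(f_k-\bar f_k)\le3c_\delta\ell .
$$

*Proof.* Let $y_k=-\frac\lambda{2H}\omega(I_k)x_k^2/u_k$ and $\bar y_k=\mathbb E[y_k\mid\mathcal F_k]$. Then $|y_k|\le1/2$ and $y_k^2\le\lambda^2v_k^2/4$. By (10),
$$
\mathbb E[e^{y_k-y_k^2}\mid\mathcal F_k]\le1+\bar y_k\le e^{\bar y_k}.
$$
Hence $\mathbb E\exp\sum_k(y_k-\bar y_k-y_k^2)\le1$. By Markov's inequality and Lemma 6, with probability at least $1-e^{-L}$,
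$$
\sum_k(y_k-\bar y_k)\le\sum_ky_k^2+L\le\tfrac94\lambda^2N .
$$
The claim follows because $\omega(I_k)(f_k-\bar f_k)=(c_\delta H/\lambda)(y_k-\bar y_k)$. ∎

### C. One-block error

Define $\varepsilon_{\rm blk}=(\gamma\mathcal E_{\rm aux}+100c_\delta\ell)/\mu_\phi$.

**Proposition 11 (One-block error).** Suppose that $\varepsilon_{\rm blk}\le2B_Q$. With probability at least $1-e^{4d_\theta-L}$, the rounded output $\widehat\theta$ of a block with target $Q$ satisfies
$$
\|\Phi\widehat\theta-\Pi_\phi\mathcal TQ\|_\infty\le\varepsilon_{\rm blk}.
$$

*Proof.* The hypothesis and $H\ge B_Q$ give $\lambda/\mu_\phi\le1/50$. Write $\Pi_\phi\mathcal TQ=\Phi\theta^*$ and $\xi=\mathcal TQ-\Phi\theta^*$. Orthogonality gives $\|\xi\|_D\le B_Q$ and $\|\theta^*\|_2\le B_Q/\sqrt{\mu_\phi}$. Hence $\|\xi\|_\infty\le2B_Q/\sqrt{\mu_\phi}\le B_Q/\lambda$.

Put $\tilde\phi(i)=\sqrt{\mu_\phi}\,\Sigma^{-1/2}\phi(i)$, which has norm at most one. The matrix $G=(\mu_\phi N)^{-1}\sum_k\tilde\phi_k\tilde\phi_k^\top$ has stationary mean $I$.

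Let $\mathcal C$ be a $1/4$-net of the unit sphere of $\mathbb R^{d_\theta}$ with $|\mathcal C|\le9^{d_\theta}$. For every vector $a$ and symmetric matrix $A$, we have [24, Ch. 4]
$$
\|a\|_2\le\tfrac43\max_{w\in\mathcal C}w^\top a,\qquad\|A\|_{\rm op}\le2\max_{w\in\mathcal C}|w^\top Aw|.
$$
We apply the concentration lemmas as follows:

- Lemma 9 to $h^\circ$ from Proposition 1, with $\varsigma=4c_\delta H$.
- Lemma 9 to $\pm(w^\top\tilde\phi)^2$ with $\varsigma=1$, and to $(w^\top\tilde\phi)\xi$ with $\varsigma=B_Q$, for each $w\in\mathcal C$.
- Lemma 10 to $\omega=1$, and to $\omega=w^\top\tilde\phi$ for each $w\in\mathcal C$.

There are at most $4\cdot9^{d_\theta}+2\le e^{4d_\theta}$ events. We work on their intersection.

Write $f_k^\circ=\varphi_V(\eta^\circ(I_k),u^\circ(I_k);S_{k+1})$. Then $\Delta_k=h^\circ(\Xi_k)+(f_k^\circ-f_k)+(f_k-\bar f_k)$. Propositions 1 and 8 give
$$
\frac1N\sum_k\Delta_k\le\mathcal E_{\rm aux}+(2+24+8+3)c_\delta\ell=\mathcal E_{\rm aux}+37c_\delta\ell.\tag{14}
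$$

The regression residual is
$$
Y_k-\phi_k^\top\theta^*=\xi(I_k)+\gamma(f_k-\bar f_k)-\gamma\Delta_k .
$$
By (13), $\|\sum_k\tilde\phi_k\Delta_k\|_2\le\sum_k\Delta_k$. The net bounds and (14) therefore yield
$$
\Big\|\frac1N\sum_k\tilde\phi_k(Y_k-\phi_k^\top\theta^*)\Big\|_2\le\frac43(6\ell+3c_\delta\ell)+\gamma\mathcal E_{\rm aux}+37c_\delta\ell\le\gamma\mathcal E_{\rm aux}+49c_\delta\ell .
$$

Also, $\|G-I\|_{\rm op}\le12\lambda/\mu_\phi$. Thus $G$ is invertible, with $\|G^{-1}\|_{\rm op}\le1+16\lambda/\mu_\phi$. For every $i$,
$$
\phi(i)^\top(\theta^{\rm LS}-\theta^*)=\frac1{\mu_\phi}\tilde\phi(i)^\top G^{-1}\frac1N\sum_k\tilde\phi_k(Y_k-\phi_k^\top\theta^*).
$$
Since $(\gamma\mathcal E_{\rm aux}+49c_\delta\ell)/\mu_\phi\le2B_Q$, we conclude that
$$
\|\Phi(\theta^{\rm LS}-\theta^*)\|_\infty\le\frac{\gamma\mathcal E_{\rm aux}+49c_\delta\ell}{\mu_\phi}+\frac{32\lambda B_Q}{\mu_\phi}\le\frac{\gamma\mathcal E_{\rm aux}+81c_\delta\ell}{\mu_\phi}.
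$$
Rounding adds at most $\lambda B_Q/2\le\ell$. ∎

### D. Across-block contraction and proof of Theorem 2

If $\varepsilon_{\rm blk}>2B_Q$, then (7) holds because $\Gamma_T\ge1$ and the error is at most $2B_Q$. Assume therefore that $\varepsilon_{\rm blk}\le2B_Q$. We claim that, with probability at least $1-\zeta$,
$$
\|\Phi\widehat\theta_{t+1}-\Pi_\phi\mathcal T\widehat Q_t\|_\infty\le\varepsilon_{\rm blk}\qquad\text{for all }t<T.\tag{15}
$$

In streaming mode, condition on the history up to the first pair of block $t$. The target is then fixed, and the Markov property lets us apply Proposition 11. A union bound over the blocks proves (15).

In replay mode, let $\mathcal L$ be the set of points of the rounding lattice with norm at most $3B_Q/\sqrt{\mu_\phi}$. Their lattice cubes lie in a ball of radius $3.5B_Q/\sqrt{\mu_\phi}$. The unit ball has volume at most $(2\pi e/d_\theta)^{d_\theta/2}$, so
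$$
|\mathcal L|\le\big(15/(\lambda\sqrt{\mu_\phi})\big)^{d_\theta}.
$$
Since $4+\log15<7$, with probability at least $1-\zeta$ the conclusion of Proposition 11 holds for all targets $\operatorname{Clip}(\Phi\theta)$ with $\theta\in\mathcal L$ at once.

On this event, suppose that $\widehat\theta_t\in\mathcal L$. Then (15) holds at $t$, so $\|\Phi\widehat\theta_{t+1}\|_D\le B_Q+\varepsilon_{\rm blk}\le3B_Q$. Hence $\widehat\theta_{t+1}\in\mathcal L$. Induction from $\widehat\theta_0=0$ proves (15).

Finally, clipping is nonexpansive and $\mathcal T$ is a contraction. By (15) and the definition of $\mathcal E_Q$,
$$
\|\widehat Q_{t+1}-Q^*\|_\infty\le\varepsilon_{\rm blk}+\mathcal E_Q+\gamma\|\widehat Q_t-Q^*\|_\infty .
$$
Iterating this inequality gives (7). ∎

## VII. Lower-Bound Analysis

A failure of small probability $p$ lowers the robust target in proportion to $\sqrt{\delta p}$. When many states share a Q-feature, the projected update depends on the average of these square roots. That average is hard to estimate if each state shows only a few failures. Throughout this section, $\delta\ge1$.

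### A. The hard instances

The states are $0,1,\dots,M+1$ and a failure state $\bot$. The actions are *run* and *reset*, the behavior policy is uniform, and $S_0=\bot$. Define a distribution $\varpi$ by
$$
\varpi_0=n^{-2},\qquad\varpi_j=\frac1{2M}\quad(1\le j\le M),\qquad\varpi_{M+1}=\frac12-n^{-2}.
$$
There are two kinds of pairs.

- An *active* pair $(j,\text{run})$, with $0\le j\le M+1$, has reward $1$. It moves to $\bot$ with probability $p_j$. Otherwise it stays at $0$ if $j=0$, and moves to a draw from $\varpi$ if $j\ge1$.
- Every other pair is *passive* and has reward $-1$. It moves to $\bot$ or to a draw from $\varpi$, with probability $1/2$ each.

Let $\phi=(1,0)^\top$ on active pairs and $\phi=(0,1)^\top$ on passive pairs. With orthonormal vectors $\mathbf e_j,\mathbf e',\mathbf e''$, put $\psi(j,\text{run})=(\mathbf e'+\mathbf e_j)/\sqrt2$ and $\chi(j,\text{run})=\mathbf e_j$. On passive pairs, put $\psi=\mathbf e''$ and $\chi=0$. The scale features need $M+2$ coordinates and can be padded with zeros.

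Define $q_j=p_j+\sqrt{\delta p_j(1-p_j)}$, and let $\bar q$ be its stationary average over active pairs. When $\delta p_j\le1$, the bound $\sqrt{1-p_j}\ge1-p_j$ gives
$$
\sqrt{\delta p_j}\le q_j\le\sqrt{\delta p_j}+p_j.\tag{16}
$$

**Lemma 12 (Properties of the instances).** Suppose that $M+2\le d_\chi$, $\max_jp_j\le1/(1+\delta)$, and $\sum_jp_j\le1$. Then the instance belongs to $\mathfrak M$, and
$$
\mathcal E_Q\le2\gamma B_Q\max_j|q_j-\bar q|,\qquad Q^*(0,\text{run})=B_Q-\frac{2\gamma B_Q^2q_0}{1+\gamma B_Qq_0}.\tag{17}
$$
Conditional on an active pair, the stationary law of $j$ is within $2n^{-2}$ of $(0,\frac1{2M},\dots,\frac1{2M},\frac12)$ in total variation.

*Proof.* *Behavior chain.* The reset action makes the chain irreducible and aperiodic. Two copies that use the same actions from time $1$ onward can be merged after the first reset. Their distance at time $m$ is therefore at most $2^{1-m}$.

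Every row puts mass at least $1/2$ outside $\bot$. Hence active pairs have stationary mass at least $1/4$, and passive pairs have mass at least $1/2$. This gives $\mu_\phi=1/4$.

Let $R$ be the stationary probability of moving to a draw from $\varpi$. A state $j\ge1$ has mass $R\varpi_j$, and state $0$ has mass $2R\varpi_0/(1+p_0)$. This proves the last claim.

*Robust targets.* For $Q\in\mathcal Q$, the function $V_Q$ equals a constant $\bar v$ outside $\bot$ and equals $\bar v-m$ at $\bot$, where $0\le m\le2B_Q$.

On a passive pair, the point mass at $\bot$ has divergence $1\le\delta$. Hence $\sigma_i(V_Q)=\bar v-m$. The dual point $\eta=\bar v-m$ attains this value with scale zero.

On an active pair, put mass $q_j\le1$ on $\bot$ and rescale the rest of the row. This law is feasible and has value $\bar v-mq_j$. Consider also
$$
\eta_j=\bar v+m\Big(\sqrt{p_j(1-p_j)/\delta}-p_j\Big),\qquad s_j=m\sqrt{p_j(1-p_j)(1+1/\delta)} .
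$$
Since $p_j\le1/(1+\delta)$, we have $\eta_j\ge\bar v$. It follows that $Z_{V_Q}(i;\eta_j)=s_j^2$ and $\eta_j-c_\delta s_j=\bar v-mq_j$. By (1), $\eta_j$ is optimal and
$$
\sigma_{(j,\text{run})}(V_Q)=\bar v-mq_j.\tag{18}
$$

*Approximation errors.* These dual points and scales are represented exactly by
$$
\nu=\sqrt2\,\bar v\,\mathbf e'+(\bar v-m)\mathbf e''+\sqrt2\sum_j(\eta_j-\bar v)\mathbf e_j,\qquad\Theta=\operatorname{diag}(s_j).
$$
We have $(\eta_j-\bar v)^2\le m^2p_j$ and $s_j^2\le2m^2p_j$. Thus $\|\nu\|_2^2\le11B_Q^2$ and $\|\Theta\|_F^2\le8B_Q^2$, so $\mathcal E_\eta=\mathcal E_{\rm sc}=0$. The projection $\Pi_\phi$ averages separately over active and passive pairs. Hence (18) gives the bound on $\mathcal E_Q$.

*Optimal value.* The adversary can send every passive pair to $\bot$, and both pairs at $\bot$ are passive. All passive pairs therefore have value $-B_Q$, and $V_{Q^*}(0)=Q^*(0,\text{run})$. The row of $(0,\text{run})$ is supported on $\{0,\bot\}$, so the calculation (18) applies to it:
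$$
Q^*(0,\text{run})=1+\gamma\big[(1-q_0)Q^*(0,\text{run})-q_0B_Q\big].
$$
Solving this equation completes (17). ∎

### B. Two priors with matching moments

**Lemma 13.** For each integer $K\ge1$, there are laws $\pi_0,\pi_1$ on $[0,1]$ such that
$$
\mathbb E_{\pi_0}y^{2k}=\mathbb E_{\pi_1}y^{2k}\quad(0\le k<K),\qquad\mathbb E_{\pi_1}y-\mathbb E_{\pi_0}y\ge\tfrac12K^{-3/2}.
$$

*Proof.* Let $X+K\sim\operatorname{Bin}(2K,1/2)$. A finite difference of order $2K$ annihilates polynomials of lower degree, so $\mathbb E[(-1)^XX^{2k}]=0$ for $k<K$. In particular, each parity of $X$ has probability $1/2$. Let $\pi_0$ and $\pi_1$ be the laws of $|X|/K$ given that $X$ is even and odd, respectively. Their moments match as stated.

Write $X=X'+X''$ with independent terms, where $X'+K-1\sim\operatorname{Bin}(2K-2,1/2)$ and $X''+1\sim\operatorname{Bin}(2,1/2)$. Averaging over $X''$ gives
$$
\mathbb E[(-1)^X|X|]=\tfrac14\mathbb E\big[(-1)^{X'}(2|X'|-|X'+1|-|X'-1|)\big]=-\tfrac12\mathbb P(X'=0).
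$$
The difference of means is therefore $K^{-1}\binom{2K-2}{K-1}4^{1-K}\ge\frac12K^{-3/2}$. ∎

### C. Proof of Theorem 4

*Lower bound in (9).* Set
$$
M=\min\{d_\chi-2,\lfloor\sqrt{n/6}\rfloor\},\qquad K=\lceil\log n\rceil,\qquad\alpha=\sqrt{\delta M/n}.
$$
Then $\sqrt{\delta/5}\,\varrho_n\le\alpha\le\sqrt\delta\,\varrho_n$, so $B_Q\alpha\le c_0\log^{-3/2}n$.

Let $p_j=y_j^2M/n$. Under hypothesis $h\in\{0,1\}$, set $y_0=2h$ and $y_{M+1}=1$, and draw $y_1,\dots,y_M$ independently from $\pi_h$. We have $\sum_jp_j\le6M^2/n\le1$ and $p_j\le4\alpha^2/\delta$. Thus Lemma 12 applies when $c_0$ is small.

We first bound the total variation distance $\mathrm{TV}$ between the two marginal laws of the data. Generate in advance all actions, the fair coins of the passive pairs, and one draw from $\varpi$ for each of the $n$ steps. Give each active pair its own sequence of Bernoulli$(p_j)$ failure coins, one of which is used at each visit.

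With probability at least $1-1/n$, no draw equals $0$, and then state $0$ is never visited. For $1\le j\le M$, the number of visits to $j$ is at most the number $N_j\sim\operatorname{Bin}(n,1/(2M))$ of draws equal to $j$.

For any event determined by $m$ Bernoulli$(p)$ coins, its probability is a polynomial in $p$. Expanding each term $p^a(1-p)^{m-a}$ shows that its coefficients are bounded in absolute value by those of $(1+2p)^m$. The priors agree on all powers of $p_j$ below $K$, and $p_j\le M/n$. Hence the two laws of the first $m$ coins of state $j$ differ in total variation by at most $\sum_{k\ge K}\binom mk(2M/n)^k$.

The coin sequences are independent across $j$ and independent of the variables generated in advance. Conditioning on the latter and using $\mathbb E\binom{N_j}k=\binom nk(2M)^{-k}$ gives
$$
\mathrm{TV}\le\frac1n+M\sum_{k\ge K}\frac1{k!}\le\frac1n+\frac{2M}{K!}\le\frac2n\tag{19}
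$$
for $n\ge n_0$.

Put $A=2\gamma B_Q^2\alpha$. By (16) and (17), the value $Q^*(0,\text{run})$ is determined by $h$, and its two values differ by at least $2A(1-2B_Q\alpha)$. Le Cam's two-point inequality gives, for every estimator,
$$
\frac12\sum_h\mathbb E_h\|\widehat Q-Q^*\|_\infty\ge A(1-2B_Q\alpha)(1-\mathrm{TV}).\tag{20}
$$

It remains to subtract the approximation term. Let $\bar y=\frac12+\frac1{2M}\sum_{j=1}^My_j\in[\frac12,1]$. Under either hypothesis, $\max_j|y_j-\bar y|=|y_0-\bar y|$. By (16) and the last claim of Lemma 12,
$$
\max_j|q_j-\bar q|\le\alpha|y_0-\bar y|+4\alpha^2+4\alpha n^{-2}\le\alpha(|y_0-\bar y|+5\alpha).
$$
Here $|y_0-\bar y|$ equals $\bar y$ when $h=0$ and $2-\bar y$ when $h=1$. Therefore (17) and Lemma 13 give
$$
\frac12\sum_h\mathbb E_h\frac{\mathcal E_Q}{1-\gamma}\le A\Big(1-\frac18K^{-3/2}+5\alpha\Big).\tag{21}
$$
Combining (19)–(21), for small $c_0$ and large $n_0$,
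$$
\mathfrak R_n\ge A\Big(\frac18K^{-3/2}-7B_Q\alpha-\frac2n\Big)\ge\frac A{16}K^{-3/2}.
$$
Since $A\ge B_Q^2\sqrt{\delta/5}\,\varrho_n$, this proves the lower bound.

*Upper bound in (9).* Use replay mode with $N=n$, $\zeta=1/n$, $T=\lceil B_Q\log n\rceil$, and $\lambda=C_1\varrho_n\log n$. Then
$$
n\lambda^2=C_1^2\min\{d_\chi,\sqrt n\}\log^2n,\qquad\tau L=O(\log^2n).
$$
By (5), condition (6) holds for a large universal $C_1$. The requirement $\lambda\le1/10$ holds for small $c_0$. Substituting $H=5B_Q$ and $c_\delta\le\sqrt{2\delta}$ in (7) proves the bound.

*Instances with $\mathcal E_Q=0$.* Take $M=1$, and let all $p_j$ equal $0$ or all equal $1/(4n)$. By (17), $\mathcal E_Q=0$ in both cases. The two trajectories can be coupled to agree unless a failure coin lands on failure, so $\mathrm{TV}\le1/4$. Since $B_Q\sqrt{\delta/n}\le1$, (16) and (17) separate the two values of $Q^*(0,\text{run})$ by at least $\frac13B_Q^2\sqrt{\delta/n}$. Le Cam's inequality gives an expected error of at least $\frac12\cdot\frac34$ times this separation. ∎

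## VIII. Implementation

The Sherman–Morrison formula performs the update of $W_k$ in $O(d_\chi^2)$ operations. It replaces the $O(d_\chi^3)$ semidefinite projection of [1].

Streaming mode uses $O(d_\chi^2+d_\theta^2+d_\nu)$ memory and the same order of work per transition, apart from evaluating $V(S_{k+1})$. Each block ends with one linear solve of order $d_\theta$. Replay mode also stores the $N$ transitions. Neither mode needs to know the approximation errors.

## IX. Limitations

The lower bound in (9) concerns guarantees whose approximation term is $\mathcal E_Q/(1-\gamma)$, as in [1] and Theorem 2. Under exact realizability, Theorem 4 shows that the rate $n^{-1/2}$ is optimal, but it leaves open whether the dependence on $d_\chi$ is necessary.

We do not claim optimal dependence on $\mu_\phi$, on the mixing time, or on a small radius $\delta$. Streaming mode uses a factor $\widetilde O((1-\gamma)^{-1})$ more data than replay mode. The analysis assumes fixed features, and we report no experiments.

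## X. Conclusion

A log-determinant update with a learned intercept keeps the empirical second moment of $x/u$ bounded on every trajectory. This lowers the sample complexity of single-trajectory $\chi^2$-robust Q-learning with linear function approximation from $\widetilde O(\epsilon^{-6})$ to $\widetilde O(\min\{d_\chi\epsilon^{-2},\epsilon^{-4}\})$ without additional assumptions. Up to logarithms, both terms of the minimum are unavoidable in a bound of this form.
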